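# No Work-Efficient Parallel Scan for Selective 2-D State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-dimensional linear recurrence can be evaluated with linear work and logarithmic depth, even when its coefficients vary with position. Baron, Zimerman and Wolf proposed extending this parallel scan to two-dimensional state space models (SSMs). We show that the extension exists for fixed coefficients and is impossible for position-dependent (selective) ones. On a grid of $n=L^2$ sites, the wavefront algorithm evaluates the selective recurrence with work $O(n)$ and depth $O(L)$. We prove that, for every $\delta>0$, any arithmetic circuit of depth $L^{1-\delta}$ needs $\Omega(n\log n)$ operations. The wavefront is therefore optimal among linear-work algorithms, up to a factor $L^{o(1)}$ in depth. The bound is unconditional, allows subtraction and division, and holds even for a single output. If arbitrary preprocessing of the coefficients is free, the optimal work at depth $D$ is $\Theta(n\log n/\log D)$ for $\log^4n\le D\le n$.

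## 1 Introduction

Recurrent layers such as S5 [2] and Mamba [3] owe their fast training to the parallel scan. The scan is *work-efficient*: it reaches logarithmic depth with only a constant factor more operations than sequential evaluation.

The 2-D SSM layer of Baron, Zimerman and Wolf [1] replaces the one-dimensional recurrence by Roesser's model, in which information travels along all monotone paths of a grid. Its authors identify slow training as a limitation, and suggest multi-dimensional parallel scans as a remedy. The question has since become more pressing. Later layers [4, 5, 6] make the coefficients depend on the input, which removes the option of computing the layer as a convolution.

**The main contribution** of this paper is a proof that the selective 2-D recurrence has no work-efficient parallel scan. Every polynomial improvement on the depth of the wavefront costs $\Omega(n\log n)$ multiplications and divisions, whatever algebraic identities the algorithm uses (Theorem 4.2).

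Three further results locate the difficulty. (i) With fixed coefficients, as in [1], there is a scan with work $O(n)$ and depth $O(\log n)$ (Theorem 3.1). (ii) With selective coefficients and free preprocessing, the optimal work at depth $D$ is $\Theta(n\log n/\log D)$ (Theorems 3.2 and 4.4). (iii) No bounded number of 1-D scans, in any orders, reproduces a generic selective 2-D kernel (Corollary 4.5).

The lower bounds all follow from one statement about expressiveness: products of entries of the 2-D kernel span a space too large for a small, shallow circuit to generate (Theorem 4.1).

## 2 Background and Notations

**Roesser's model.** For $0\le i,j<L$, the model [7] is

$$
\begin{bmatrix}x^h_{i,j+1}\\ x^v_{i+1,j}\end{bmatrix}
=\begin{bmatrix}A_1&A_2\\A_3&A_4\end{bmatrix}
\begin{bmatrix}x^h_{i,j}\\ x^v_{i,j}\end{bmatrix}
+\begin{bmatrix}B_1\\B_2\end{bmatrix}u_{i,j},
\qquad y_{i,j}=C_1x^h_{i,j}+C_2x^v_{i,j}+C_0u_{i,j}, \tag{1}
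$$

with zero states entering the grid. We take the parameters to be scalars. The diagonal parameterization of [1] is a sum of such systems.

**The selective recurrence.** In a selective model the parameters vary with the site. We prove the lower bounds for the simplest case,

$$y_{i,j}=a_{i,j}\,y_{i-1,j}+b_{i,j}\,y_{i,j-1}+u_{i,j}, \tag{2}$$

where $y=0$ outside the grid. We call $a_{i,j},b_{i,j}$ the *gates*. Eq. (2) arises from (1) by setting $A_1=A_2=B_1=b_{i,j+1}$, $A_3=A_4=B_2=a_{i+1,j}$ and $C_0=C_1=C_2=1$. It also describes the propagation mode of pLSTM [6]. The *wavefront* evaluates (2) one anti-diagonal at a time.

### 2.1 Notation

**Kernel.** Put $n=L^2$ and write (2) as $y=Ku$. The entry $K_{p,p'}$ is the sum, over monotone paths from site $p'$ to site $p$, of the product of the gates on the path.

**Arithmetic circuits.** A circuit receives the parameters, the signal $u$ and arbitrary complex constants, and applies the binary operations $+,-,\times,\div$. Its *work* is the number of operations and its *depth* is the length of its longest path. Multiplications and divisions are *nonscalar* unless they multiply or divide by a constant input. The *data depth* is the largest number of nonscalar operations on a path from $u$ to an output. It is at most the depth.

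**Linear circuits.** Here the inputs are the entries of $u$, and each operation forms $\alpha f+\beta g$ from two earlier values $f,g$. The circuit and its coefficients may depend arbitrarily on the gates. This models free preprocessing.

### 2.2 Other related work

**Scans.** Work-efficient 1-D scans are classical [8]. Natale [9] reduces (2) to a 1-D scan over $L\times L$ matrices, and pLSTM [6] merges blocks hierarchically. Both have superlinear work at polylogarithmic depth. Chimera [4, Theorem 3.3] states that its recurrence can be evaluated by prefix sums with an operator whose size is independent of the grid. Theorem 4.2 shows that no linear-work, polylogarithmic-depth scheme of this kind is exact for unrestricted gates.

**Work and depth.** Hyafil and Kung [10] proved that parallelizing a 1-D recurrence costs a constant factor in work. Snir [11] proved much larger tradeoffs for matrix chains, in circuits without subtraction. Solomonik et al. [12] bound the schedules of a fixed dependency graph. We know of no published superlinear bound for (2) that allows cancellation.

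**Techniques.** The dimension of a span of products of matrix entries was introduced as a complexity measure by Shoup and Smolensky [13]; see also [14]. Lemma B.1 is a Hilbert-function form of Strassen's degree bound [15], in the spirit of Schönhage's proof [16]. The paths in Appendix A are consistent digital line segments, defined by a total order as in [17]. The new ingredient is the recursive construction behind Theorem 4.1.

## 3 Method

This section gives the two upper bounds. Both use the standard device of solving blocks with zero entering states and then correcting by superposition.

### 3.1 A Work-Efficient Scan for Fixed Parameters

The algorithm of [1] spends $O(n^{3/2})$ operations on the kernel and $O(n\log n)$ on the convolution. Linear work suffices for the whole computation.

**Theorem 3.1.** *The map $(A,B,C,u)\mapsto y$ of (1) has an arithmetic circuit with work $O(n)$ and depth $O(\log n)$.*

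*Proof.* Let $\Delta=A_1A_4-A_2A_3$, and encode a row or column of states as a truncated power series in $z$. Suppose $u=0$. A row with zero entering horizontal state multiplies the vertical states by

$$\psi(z)=A_4+\frac{A_2A_3z}{1-A_1z}=\frac{A_4-\Delta z}{1-A_1z}.$$

Symmetrically, a column multiplies the horizontal states by $\phi(z)=(A_1-\Delta z)/(1-A_4z)$.

Let $w=\lceil\log_2L\rceil$ and pad $L$ to a multiple of $w$. Tabulate $\phi^{wj}$ and $\psi^{wj}$ modulo $z^L$ for $j\le L/w$. Each is a product of two binomial series, so it costs one FFT multiplication once the powers of $A_1,A_4,\Delta$ are known. The table takes work $O((L/w)L\log L)=O(n)$ and depth $O(\log n)$.

Consider a $w\times L$ strip whose entering vertical states are given, and cut it into $w\times w$ tiles. Run the wavefront in every tile with zero entering horizontal states. Let $E_j$ be the horizontal states leaving tile $j$. The true entering states satisfy $H_0=0$ and $H_{j+1}=\phi^wH_j+E_j$, so

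$$H_j=\sum_{j'<j}\phi^{w(j-1-j')}E_{j'}\pmod{z^w}.$$

This is one convolution of $(L/w)\times w$ arrays. Compute it by FFT and rerun the tiles with the true states. The strip takes work $O(Lw+L\log L)=O(Lw)$ and depth $O(\log n)$.

Now run this procedure on all $L/w$ strips with zero entering vertical states. In the same way, one convolution of $(L/w)\times L$ arrays, using the powers of $\psi^w$, gives their true entering states with work $O(n)$. Rerun the strips with these states. ∎

### 3.2 Selective Gates with Preprocessing

**Theorem 3.2.** *For large $n$, any gates and $\log^4n\le D\le n$, the kernel $K$ has a linear circuit with depth at most $D$ and work $O(n\log n/\log D)$.*

*Proof.* We use hierarchical merging, as in [6], with a larger branching factor. Pad $L$ to a power of two. Let $r$ be the largest power of two not exceeding $D^{1/3}$. Divide the grid recursively into squares, each with $r\times r$ children except possibly at one level with fewer. There are $O(\log n/\log D)$ levels.

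The *message* on an edge is its gate times the value of $y$ at its tail. The messages leaving a square of side $w$ equal $\mathcal Tv+E$. Here $v$ lists the entering messages, $\mathcal T$ is a $2w\times2w$ matrix determined by the gates, and $E$ is the response to the signal inside the square.

An upward pass computes $E$ for each square by a wavefront over its children, with zero entering messages. A downward pass repeats these wavefronts with the true entering messages. At the bottom this gives $y$. A child of side $w$ costs $O(w^2)$, so each level costs $O(n)$. The total depth is $O(r\log^2n)\le D$. ∎

**Cost of preprocessing.** For $r=2$, each $\mathcal T$ is obtained from those of the children by $O(1)$ matrix products. Ordinary matrix multiplication then gives an arithmetic circuit with work $O(n^{3/2})$ and polylogarithmic depth. If $w\times w$ matrix multiplication had tensor rank $O(w^2)$, this construction would need only $O(n\log n)$ nonscalar operations. Hence any asymptotic improvement of the count in Theorem 4.2 would prove that matrix multiplication has superquadratic rank.

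## 4 Model Analysis

We first measure the expressiveness of the selective kernel, and then derive the cost of evaluating it.

### 4.1 Expressiveness

**Product dimension as a criterion.** In [1], expressiveness is measured by the rank of one kernel. We measure the whole family of kernels, by counting linearly independent products of entries. The theorem below exhibits many such products even when the gates depend on only $M$ variables.

**Theorem 4.1.** *For every $\eta>0$ there is $C>0$ such that the following holds for all large $L$. For some $M$ with $n/C\le M\le n$, one can replace each gate by a complex constant or by one of the variables $x_1,\dots,x_M$ so that there are at least*

$$L^{(1-\eta)M}$$

*linearly independent polynomials in $x$, each a product of at most $t=\lfloor CM\log L\rfloor$ entries of $K$.*

The proof is in Appendix A. The exponent is nearly the largest possible: these products have degree at most $2Lt$, and all polynomials of that degree span a space of dimension $L^{(1+o(1))M}$.

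The idea is to find $M$ polynomials, each a limit of rescaled kernel entries, with many common zeros. Cut the grid into $q$ blocks, and degenerate the junctions so that each polynomial becomes a product of $q$ factors. A common zero is obtained by choosing one factor from each polynomial and solving a problem of the same kind inside each block. We arrange the paths so that there are about $(q/\mathrm e)^M$ admissible choices at each of about $\log_qL$ scales. Products of the factors that were *not* chosen distinguish the resulting zeros.

### 4.2 Optimality of the Wavefront

**Theorem 4.2.** *For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $L$, every arithmetic circuit computing (2) with data depth at most $L^{1-\delta}$ has at least $c\,n\log n$ nonscalar operations. In particular, circuits with work $O(n)$ have depth at least $L^{1-o(1)}$.*

**Assumptions.** The circuit must be exact, but it need only be correct on a nonempty open set of real inputs, since a rational identity on such a set holds identically. Normalizing the gates to $(0,\tfrac12)$, as in [1], therefore does not help. Neither does a finite tree of sign tests, because one of its branches is followed on an open set.

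The proof is in Appendix B. The bound already applies to the last output, which is a single multilinear polynomial with a circuit of linear work.

**Corollary 4.3.** *Every arithmetic circuit of depth at most $L^{1-\delta}$ for $f=y_{L-1,L-1}$ has work $\Omega_\delta(n\log n)$.*

*Proof.* Reverse-mode differentiation [18] computes all first derivatives of $f$. It at most triples the number of nonscalar operations, both in total and along any path. If $\gamma$ is the gate on an edge from $p$ to $p'$, then

$$\partial f/\partial\gamma=y_p\cdot\partial f/\partial u_{p'},$$

and the last factor is a nonzero polynomial. Thus $n-1$ further divisions give all of $y$. Apply Theorem 4.2 with $\delta/2$. ∎

### 4.3 Free Preprocessing and One-Dimensional Scans

The next bound, also proved in Appendix B, matches Theorem 3.2. It permits any computation on the gates, including exponentials and logarithms.

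**Theorem 4.4.** *There is $c>0$ such that, for all large $L$ and Lebesgue-almost all real gates, every linear circuit of depth $D$ for $K$ has work at least $c\,n\log n/\log D$.*

Many vision layers replace the 2-D recurrence by several 1-D scans. Define a *scan network* to start from $u$ and perform a sequence of steps. Each step either forms an entrywise linear combination of two earlier vectors, or applies a recurrence $z_\tau=\alpha_\tau z_{\tau-1}+\beta_\tau v_\tau$ to an earlier vector $v$ along some ordering of the sites. All orderings and coefficients may depend on the gates.

**Corollary 4.5.** *For almost all gates, a scan network computing $K$ needs $\Omega(\log n/\log\log n)$ steps.*

*Proof.* By the 1-D parallel scan [8], a network with $R$ steps gives a linear circuit with work $O(Rn)$ and depth $O(R\log n)$. We may assume $R\le\log n$, and Theorem 4.4 gives the bound. ∎

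## 5 Limitations

The results concern exact arithmetic. They do not exclude fast approximation to a fixed accuracy, or fast evaluation when the gates obey special algebraic constraints. The constants are not optimized, and we make no claim about running time at present image sizes. Theorem 3.1 treats Eq. (1) without the first-row and first-column adjustment of [1], and does not address numerical stability. When preprocessing is charged, a polynomial gap remains between Theorem 4.2 and the known circuits of polylogarithmic depth.

## 6 Conclusions

In one dimension, selectivity does not change the order of the work or the depth of a scan. In two dimensions it raises the depth attainable with linear work from $O(\log L)$ to $L^{1-o(1)}$. Two questions remain: whether linear work forces depth $\Omega(L)$, and whether polylogarithmic depth requires as much work as multiplying $L\times L$ matrices.

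## Appendix A. Expressiveness

We prove Theorem 4.1 first for selected paths in a network with $2\times2$ matrix weights, and then embed that network in (2). A property holds *generically* if it holds outside a proper algebraic subset.

### A.1 Lines in a matrix-valued network

Fix $m\ge1$. A *network of length $T$* has vertices $(\tau,h)$, where $0\le\tau\le T$ and the *height* $h$ lies in $\mathbb Z/m$. At *step* $\tau\in\{1,\dots,T\}$, the vertex $(\tau-1,h)$ has a flat edge to $(\tau,h)$ and a rising edge to $(\tau,h+1)$. The network comes with a total order $\prec$ on its steps, and some steps are *marked*.

Each edge $e$ has a matrix $g_e\in\mathbb C^{2\times2}$. Each marked step $\tau$ and height $h$ have a variable $x_{\tau,h}$, and both edges leaving $(\tau-1,h)$ have weight

$$g_e\,U(x_{\tau,h}),\qquad U(x)=\begin{bmatrix}1&0\\x&1\end{bmatrix}.$$

All other edges have weight $g_e$.

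A *segment* of *slope* $j$ is a path over an interval of steps that rises exactly at the $j$ smallest steps of that interval in the order $\prec$. The *value* $F_\alpha$ of a segment $\alpha$ is the $(1,1)$ entry of the product of its weights, with later weights on the left. A *line* is a segment over all $T$ steps. We write it as $(h,j)$, where $h$ is its starting height.

**Lemma A.1.** *Let the network have $M$ variables. For generic $g$, the values of any $M+1$ distinct lines have no common zero in $\mathbb C^M$. Every common zero of any $M$ distinct lines is simple, meaning that their Jacobian in $x$ is invertible there.*

*Proof.* Restrict to invertible matrices $g_e$. For a line $\alpha$ of slope $j\ge1$, let $e(\alpha)$ be its rising edge at the $j$-th smallest step. For $j=0$, let $e(\alpha)$ be its first edge. No other line of slope at most $j$ uses $e(\alpha)$. Indeed, lines of smaller slope do not rise at that step, and lines of equal slope are disjoint translates.

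All weights are invertible, so $F_\alpha=v^{\top}g_{e(\alpha)}v'$ with nonzero vectors $v,v'$ that do not depend on $g_{e(\alpha)}$. Its derivative in $g_{e(\alpha)}$ is therefore nonzero. It follows that the differentials of the $F_\alpha$ are linearly independent at every $(g,x)$: in a nontrivial combination, take a line of largest slope and look at the derivative in its edge.

For a set $S$ of lines, the common zero set $Z$ in $(g,x)$-space is thus empty or smooth of codimension $|S|$. If $|S|=M+1$, its dimension is smaller than that of $g$-space, so its projection misses a generic $g$. If $|S|=M$, the two dimensions agree. By the algebraic Sard theorem, the differential of the projection is then bijective at every point of $Z$ over a generic $g$. This says that the Jacobian in $x$ is invertible. There are only finitely many sets $S$. ∎

### A.2 The recursive construction

Fix an integer $Q\ge3$, and put $q=Q+1$ and $T_0=2Q(Q+3)$. The network of *level* $\ell$ has $k=q^\ell$ marked steps, length $T=T_0k$, and $M_\ell=km$ variables.

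It also has $k$ disjoint *windows*. A window is an interval of slopes $\{j,\dots,j+2Q-1\}\subseteq\{0,\dots,T-1\}$, and its *candidates* are the $Q$ slopes $j+1,j+3,\dots,j+2Q-1$. No candidate is $0$, and no two candidates are consecutive integers.

At level $0$, take any order, mark the first step, and use the window $\{0,\dots,2Q-1\}$.

To build level $\ell+1$, concatenate $q$ copies of level $\ell$, called *blocks*, with separate variables and matrices. It remains to define the order and the windows.

Call the $k$ windows of level $\ell$ the *old* intervals. Their complement in $\{0,\dots,T-1\}$ consists of at most $k+1$ gaps. It therefore contains at least

$$\frac{T-2Qk}{2Q}-(k+1)=(Q+1)k-1\ge Qk$$

disjoint intervals of length $2Q$. Choose $Qk$ of them and call them *new*.

Let $c_1<\dots<c_{Qk}$ be the candidates of level $\ell$. If $I$ is the $r$-th new interval, put $\sigma(I)=c_r$. If $I$ is old and exactly $r$ new intervals precede it, put $\sigma(I)=c_r+1$ when $r\ge1$, and $\sigma(I)=0$ when $r=0$. Then $\sigma$ is nondecreasing along the $qk$ intervals, its values lie in $\{0,\dots,T\}$, and $\sigma(I)$ is a candidate exactly when $I$ is new.

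The vectors $(\sigma(I),\dots,\sigma(I),j)\in\{0,\dots,T\}^q$, for all intervals $I$ and all $j\in I$, form a chain in the coordinatewise order. Extend it to a maximal chain. This specifies an interleaving of the orders of the $q$ blocks, which we take as the new order $\prec$. For $j\in I$, the line $(h,Q\sigma(I)+j)$ then consists of the following $q$ *pieces*, each a line of its block:

$$\big(h+(i-1)\sigma(I),\ \sigma(I)\big)\ \text{ in block } i\le Q,\qquad \big(h+Q\sigma(I),\ j\big)\ \text{ in block } q. \tag{3}$$

The windows of level $\ell+1$ are the translates $Q\sigma(I)+I$. They are disjoint and lie in $\{0,\dots,qT-1\}$.

A *selection* contains, for each window and each height $h$, exactly one line that starts at $h$ and whose slope is a candidate of that window. A selection of level $\ell$ has $M_\ell$ lines. A *splitting* of a selection $S$ of level $\ell+1$ chooses one piece of each line of $S$ so that:

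* the chosen pieces in each block form a selection of level $\ell$;
* each chosen piece is a piece of only one line of $S$.

**Lemma A.2.** *Every selection of level $\ell+1$ has at least $(Q/\mathrm e)^{QM_\ell}$ splittings.*

*Proof.* The selection has one line for each pair $(I,h)$. When $I$ is old, choose the last piece. By (3), these pieces form a selection in block $q$.

The remaining $QM_\ell$ lines are indexed by the pairs $(c,h)$, where $c=\sigma(I)$ is a candidate of level $\ell$. They must fill the $QM_\ell$ slots $(i,W,h')$, where $i\le Q$ is a block, $W$ is a window of that block and $h'$ is a starting height. Join $(c,h)$ to the $Q$ slots $(i,W,h+(i-1)c)$ with $c\in W$. Each slot is joined to one line for each candidate of $W$. So this bipartite graph is $Q$-regular.

By the Egorychev–Falikman theorem [19], a doubly stochastic $\nu\times\nu$ matrix has permanent at least $\nu!/\nu^\nu\ge\mathrm e^{-\nu}$. The graph therefore has at least $(Q/\mathrm e)^{QM_\ell}$ perfect matchings. Each gives a choice of pieces satisfying the first condition.

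For the second condition, a chosen piece in a block $i\le Q$ has a candidate slope, and that slope equals $\sigma(I)$ for exactly one $I$. In block $q$, the slope $j$ lies in exactly one $I$. In both cases the starting height of the piece then determines $h$. ∎

### A.3 Many independent products

Put $\Lambda_\ell=(Q/\mathrm e)^{\ell M_\ell Q/q}$ and $t_\ell=Q\ell M_\ell$.

**Lemma A.3.** *For every selection $S$ of level $\ell$ there are products $G_1,\dots,G_N$ of at most $t_\ell$ segment values each, with $N\ge\Lambda_\ell$, that have the following property. For generic $g$, the lines of $S$ have common zeros $\xi_1,\dots,\xi_N$ for which the matrix $(G_i(\xi_j))$ is invertible.*

*Proof.* At level $0$, the line starting at $h$ has value $P_{11}+P_{12}x_{1,h}$, where $P$ is the product of its matrices $g_e$. Generically $P_{12}\ne0$ for all these lines, so they have a common zero. Take $G_1=1$.

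Let $S$ have level $\ell+1$. In each block, choose matrices for which Lemma A.1 holds and the induction hypothesis holds for all of the finitely many selections. Then, at the last step of each block, multiply every $g_e$ on the left by $\operatorname{diag}(1,0)$. The values of segments contained in a single block do not change. The value of each full line becomes the product of the values of its $q$ pieces.

Fix a splitting $\mu$. The induction hypothesis gives points and products for its selection in each block. Let $X_\mu$ be the Cartesian product of the $q$ point sets. Let $\mathcal G_\mu$ consist of all ways of multiplying together one product from each block. The evaluation matrix of $\mathcal G_\mu$ on $X_\mu$ is a Kronecker product of invertible matrices. It is invertible and has order at least $\Lambda_\ell^q$.

At a point of $X_\mu$, all chosen pieces vanish. An unchosen piece of a line of $S$ does not belong to the selection of its block, by the second condition on splittings. By Lemma A.1 it does not vanish. Hence each line of $S$ vanishes, and its differential is a nonzero multiple of that of its chosen piece. By Lemma A.1 in each block, the point is a simple common zero of $S$.

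Let $H_\mu$ be the product of the values of the $QM_{\ell+1}$ unchosen pieces. It is nowhere zero on $X_\mu$. If $\mu'\ne\mu$, some piece chosen by $\mu'$ is a factor of $H_\mu$, so $H_\mu$ vanishes on $X_{\mu'}$.

Take all products $H_\mu G$ with $G\in\mathcal G_\mu$, over all splittings $\mu$. Their evaluation matrix on $\bigcup_\mu X_\mu$ is block diagonal with invertible blocks. By Lemma A.2, their number is at least

$$(Q/\mathrm e)^{QM_\ell}\Lambda_\ell^q=\Lambda_{\ell+1}.$$

Each has at most $QM_{\ell+1}+qt_\ell=t_{\ell+1}$ factors.

This proves the property for one choice of $g$. The zeros are simple, so by the implicit function theorem they persist throughout a Euclidean neighborhood of that choice, and the evaluation matrix stays invertible. By Chevalley's theorem, the set of $g$ for which such zeros exist is constructible. A constructible set with nonempty Euclidean interior contains the complement of a proper algebraic subset. ∎

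### A.4 Embedding in the scalar recurrence

Take the network of level $\ell$ with $m=T$. Fix a selection and a generic $g$. The products $G_i$ of Lemma A.3 are then linearly independent polynomials in $x$.

**From segments to sums over paths.** Let the heights range over $\mathbb Z$, repeating the weights with period $m$. Multiply each rising edge at the $r$-th smallest step by $\varepsilon^r$. Paths with the same endpoints rise equally often, so a segment $\alpha$ is the unique path of least $\varepsilon$-degree between its endpoints. The $(1,1)$ entry of the sum over all these paths is therefore

$$\widetilde F_\alpha=\varepsilon^{d(\alpha)}\big(F_\alpha+O(\varepsilon)\big)$$

for some integer $d(\alpha)$. Linear independence is an open condition. For a small fixed $\varepsilon\ne0$, the products $G_i$ remain independent when every $F_\alpha$ is replaced by $\widetilde F_\alpha$. Absorb the powers of $\varepsilon$ into the matrices $g_e$.

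**From matrices to scalar gates.** Consider (2) on $\mathbb Z^2$, and write $v_s(j)=y_{s-j,j}$ for the $s$-th anti-diagonal. Where $u=0$, the map $v_{s-1}\mapsto v_s$ is an arbitrary lower bidiagonal matrix, whose entries are the gates. An upper bidiagonal matrix followed by a shift of one coordinate also has this form. We absorb such shifts into the indexing.

Assign four consecutive coordinates to each height $h$, holding $(Y_h,0)$ with $Y_h\in\mathbb C^2$. One step of the network is a composition of three maps:

1. If the step is marked, replace $Y_h$ by $U(x_{\tau,h})Y_h$. This map is lower bidiagonal.
2. Replace $(Y_h,0)$ by $(g_hY_h,\,g'_hY_h)$, where $g_h$ and $g'_h$ belong to the flat and rising edges leaving height $h$.
3. In groups of four coordinates offset by two, replace $(g'_{h-1}Y_{h-1},\,g_hY_h)$ by $(0,\,g'_{h-1}Y_{h-1}+g_hY_h)$.

The last two maps are block diagonal with constant $4\times4$ blocks. By Gaussian elimination with adjacent row and column operations, every $4\times4$ matrix is a product of a bounded number of bidiagonal matrices. After inserting identities, all blocks use the same alternating pattern of lower and upper factors.

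One step is thus simulated by $O(1)$ anti-diagonals, whose gates are constants or variables. Each $\widetilde F_\alpha$ becomes a kernel entry. By periodicity we may start every segment at a height in $[0,T)$. All the required endpoints then lie in a square of side $C'T$, for an absolute constant $C'\ge1$. Monotone paths between them stay in that square.

**Parameters.** Choose the largest $\ell$ with $C'T_0q^\ell\le L$. For fixed $Q$ we have $q^\ell=\Theta(L)$, $M=T^2/T_0=\Theta(n)$, $M\le n$ and $t_\ell=O(M\log L)$. Finally,

$$\log\Lambda_\ell=\frac{Q}{Q+1}\cdot\frac{\log(Q/\mathrm e)}{\log(Q+1)}\cdot M\log q^\ell .$$

The first two factors tend to $1$ as $Q\to\infty$. Choosing $Q$ large in terms of $\eta$, and then $L$ large, gives $\Lambda_\ell\ge L^{(1-\eta)M}$. This proves Theorem 4.1. ∎

## Appendix B. Work and Depth

Let $\Phi$ be a field and $V\subseteq\Phi(x_1,\dots,x_M)$ a finite-dimensional $\Phi$-subspace containing $1$. Write $V^E$ for the span of all products of $E$ elements of $V$, with $V^0=\Phi$.

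**Lemma B.1.** *Let $f,g\in V$, let $w=fg$ or $w=f/g$, and let $V'=V+\Phi w$. Then $\dim (V')^E\le2\dim V^E$ for every $E\ge1$.*

*Proof.* For a new indeterminate $Z$, put $W_E=\bigoplus_{j=0}^EV^{E-j}Z^j$, and put $W_{-1}=0$. Substituting $Z=w$ maps $W_E$ onto $(V')^E$.

Let $\rho=Z-fg$ or $\rho=gZ-f$, according to the case. Multiplication by $\rho$ injects $W_{E-2}$ into the kernel of this substitution. Hence

$$\dim(V')^E\le\dim W_E-\dim W_{E-2}=\dim V^E+\dim V^{E-1}\le2\dim V^E.\qquad∎$$

**Proof of Theorem 4.2.** Let the circuit have $s$ nonscalar operations and data depth $D\le L^{1-\delta}$. Take the substitution of Theorem 4.1 with $\eta=\delta/2$, and add a separate new indeterminate $\kappa_e$ to each gate $e$. The resulting substitution is injective on polynomials, so it creates no division by zero.

Let $\Phi=\mathbb C(\kappa,u)$. The products from Theorem 4.1 are linearly independent over $\Phi$, because their coefficient matrix has entries in $\mathbb C[\kappa]$ and has full rank at $\kappa=0$.

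Start from $V=\operatorname{span}_\Phi(1,x_1,\dots,x_M)$, which contains all inputs of the circuit. Go through the circuit and adjoin the result of each nonscalar operation. For a division $f/g$, also adjoin $1/g$ and $(f/g)/g$. After at most $3s$ applications of Lemma B.1, the final space $V$ contains every value in the circuit and satisfies

$$\dim V^E\le2^{3s}\binom{E+M}{M}.$$

By the chain rule, $K_{p,p'}=\partial y_p/\partial u_{p'}$ is a sum over circuit paths from $u_{p'}$ to $y_p$. Each term is the product of the derivatives of the operations on the path with respect to the preceding operand. Such a derivative lies in $V$ for a nonscalar operation, and is a constant otherwise. Thus every entry of $K$ lies in $V^D$, and every product of at most $t$ entries lies in $V^{Dt}$. Therefore

$$L^{(1-\delta/2)M}\le2^{3s}\binom{Dt+M}{M}\le2^{3s}\Big(\mathrm e\big(1+CL^{1-\delta}\log L\big)\Big)^M .$$

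Taking logarithms gives $3s\log2\ge M\big(\tfrac\delta2\log L-O(\log\log L)\big)$. Since $M\ge n/C$, the theorem follows. ∎

**Proof of Theorem 4.4.** Theorem 4.1 with $\eta=\frac12$ gives $N=2^{\Omega(n\log n)}$ monomials $\Pi_1,\dots,\Pi_N$ in the entries of an $n\times n$ matrix, of degree at most $t=O(n\log n)$. The polynomials $\Pi_i(K)$ in the gates are linearly independent, since they remain so after a substitution.

Fix the graph of a linear circuit with work $s$ and depth $D$. The entries of its matrix are polynomials of degree at most $D$ in its $2s$ coefficients. If $\binom{Dt+2s}{2s}<N$, some nontrivial combination $\sum_i\lambda_i\Pi_i$ vanishes on every matrix that this graph can compute. The polynomial $\sum_i\lambda_i\Pi_i(K)$ is nonzero. Hence the graph computes $K$ only for a null set of real gates.

There are countably many graphs. For almost all gates, every linear circuit for $K$ thus satisfies

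$$N\le\binom{Dt+2s}{2s}\le\Big(\mathrm e\big(1+\tfrac{Dt}{2s}\big)\Big)^{2s}.$$

For almost all gates the last output also depends on all $n$ inputs, so $s\ge n-1$ and $D\ge\log_2n$. The base on the right is then $O(D^2)$, which gives $s=\Omega(n\log n/\log D)$. ∎

## Appendix C. Model Extension

Consider the recurrence on a fixed number $d\ge2$ of axes, with one gate per axis at each of $n=L^d$ sites. Place a copy of the substitution of Theorem 4.1 in each of $L^{d-2}$ parallel planes, using separate variables, and set the gates between planes to zero.

Products of linearly independent families in disjoint variables are linearly independent. So $M$, $t$ and the logarithm of the number of products are all multiplied by $L^{d-2}$, and Theorem 4.1 holds with $n=L^d$. Appendix B uses only that theorem and the dependence of the last output on all inputs. Theorems 4.2 and 4.4 therefore hold for every fixed $d\ge2$. In particular, the wavefront, whose depth is still $O(L)$, is optimal among linear-work circuits up to a factor $L^{o(1)}$ for video and volumetric grids as well.
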